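# The Exact Drift Floor of Federated Domain-Incremental Learning under Partial Participation: Optimal Task-Uniform Convergence and the Value of Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Domain-Incremental Learning (FDIL), a federation sees $K$ tasks one after another and must produce one model for their sum $f_{1:K}$. For smooth non-convex losses, Xu and Li (2026) bound the squared gradient of $f_{1:K}$ along their algorithm SPECIAL by a vanishing term plus a residual. That residual stays positive even for identical tasks. We determine the optimal residual and the optimal rate of approaching it. Suppose that task gradients differ by at most $\sigma_T$. We show that (i) SPECIAL, suitably tuned, attains the residual $(K-1)^2\sigma_T^2$ without bounded gradients; and (ii) no replay-free first-order learner can improve this value, *including its constant*, even with randomization and unlimited memory, once the initial optimality gap exceeds an explicit threshold. With $N$ clients per round, $E$ local steps and a large number $T$ of rounds per task, the minimax excess over this floor has order $K^2/\sqrt{NEKT}$. Finally, for a general drift metric and a buffer of $b$ past tasks, the floor is exactly the squared $(b+1)$-median cost of the task sequence.

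## 1 Introduction

Federated models are often trained while their data distribution changes, and the data of a finished task often cannot be kept. FDIL describes this situation. Heterogeneous clients receive a sequence of domains, only some clients take part in each round, and the final model is judged on every domain seen so far.

Xu and Li (2026) study *task-uniform* stationarity in this setting, meaning the gradient norm of the cumulative objective. Their algorithm SPECIAL adds a server-side proximal anchor to FedAvg. Their convergence theorem leaves two gaps. (i) Its residual contains a global gradient bound and the uncontrolled gradient of the earlier tasks, and no choice of step sizes removes these terms. (ii) There is no lower bound, so it is unknown which part of the residual belongs to the problem. We therefore ask:

> *How small can a replay-free federated learner make the gradient of the cumulative objective, and how fast can it get there?*

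Let $L$ be the smoothness constant, $\sigma_L^2$ the gradient variance, $\sigma_T$ the inter-task drift, and $\Delta$ the initial gap of $f_{1:K}/K$. For $L\Delta\ge 444K\sigma_T^2$ and all large $T$, we prove

$$
\inf_{\text{learner}}\ \sup_{\text{instance}}\ \mathbb E\|\nabla f_{1:K}(\hat\theta)\|^2
=(K-1)^2\sigma_T^2+\Theta\!\left(K^2\sqrt{\frac{L\Delta\sigma_L^2}{NEKT}}\right),
$$

where $\Theta$ hides universal constants. There are three contributions.

- **A task-uniform bound whose only residual is drift.** It holds for SPECIAL under partial participation, for every prefix of the sequence, and without bounded gradients (Theorem 1).
- **A matching lower bound with the exact constant.** It covers all randomized replay-free learners, in a dimension logarithmic in the number of queries (Theorem 2). It leads to the formula above (Theorem 3).
- **The exact value of replay.** For arbitrary pairwise drifts, keeping $b$ past tasks lowers the floor to the squared $(b+1)$-median cost, and no further (Theorem 4).

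## 2 Problem Formulation

### 2.1 Federated Domain-Incremental Learning

There are $K\ge2$ tasks and $M$ clients. Client $m$ has loss $f_{i,m}:\mathbb R^d\to\mathbb R$ on task $i$. Put

$$
f_i=\frac1M\sum_{m=1}^M f_{i,m},\qquad f_{1:k}=\sum_{i=1}^k f_i,\qquad F_k=\frac{f_{1:k}}{k}.
$$

The initial model is $\theta_0=0$. Each task lasts $T$ rounds. In each round, a fresh uniformly random set of $N$ clients participates, and each of them answers at most $E$ stochastic gradient queries about the current task.

A *replay-free learner* chooses its queries and its output $\hat\theta$ as arbitrary measurable functions of a random seed and all earlier answers. It can remember every answer, but it cannot query a finished task. Our lower bounds also allow it to see function values.

### 2.2 Vanishing vs. Residual Terms

Xu and Li (2026, Theorem 4.10) assume that stochastic gradients have norm at most $B$. Their step-size conditions include $\gamma_G\le 1/(K-1)$ and $\gamma_L\le 1/(8EL)$ for the global and local learning rates. They bound $\min_t\mathbb E\|\nabla f_{1:K}(\theta_K^t)\|^2$ by a vanishing term plus a residual $\Psi$, where

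$$
\Psi\ \ge\ 2KB^2+2G^2,\qquad G=\|\nabla f_{1:K-1}(\theta_K^0)\|.
$$

A residual of this size does not certify progress. Under these conditions, the first round of task $K$ moves the model by at most $B/(8(K-1)L)$. Smoothness then already gives

$$
\|\nabla f_{1:K}(\theta_K^1)\|^2\le (G+\tfrac98B)^2\le 2G^2+3B^2\le\Psi. \tag{1}
$$

The residual also cannot be dropped, as it is in the $\mathcal O(\sqrt{E/(NT)})$ statement of their Corollary 4.12. Take identical clients, exact gradients, $f_1(\theta)=\sqrt{1+\theta^2}$ and $f_2(\theta)=\sqrt{1+(\theta-1)^2}$. Task 1 leaves the model at $0$. With a fixed anchor weight and the step sizes of that corollary, Eq. (3) below keeps every later iterate within $O(T^{-1/2})$ of $0$. Hence $\min_t|f_{1:2}'(\theta_2^t)|^2\to1/2$.

We therefore seek the smallest possible residual.

## 3 The Algorithm

**Federated update.** We use SPECIAL as given in Algorithm 1 of Xu and Li (2026). Task $i$ starts at $\theta_i^0=\theta_{i-1}$. In round $t$, each client $m$ in the sampled set $\mathcal S_i^t$ starts at $\theta_i^t$ and takes $E$ steps

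$$
\theta_{i,m}^{t,e+1}=\theta_{i,m}^{t,e}-\gamma_L g_{i,m}^{t,e},
$$

where $g_{i,m}^{t,e}$ is a stochastic gradient at $\theta_{i,m}^{t,e}$. With anchor weight $\lambda\ge0$, the server sets

$$
\theta_i^{t+1}=\frac{\theta_i^t-\gamma_G\gamma_LE\,g_i^t+\lambda\theta_{i-1}}{1+\lambda},
\qquad g_i^t=\frac1{NE}\sum_{m\in\mathcal S_i^t}\sum_{e=0}^{E-1}g_{i,m}^{t,e}. \tag{2}
$$

The task ends at $\theta_i=\theta_i^T$. Writing $\eta=\gamma_G\gamma_LE/(1+\lambda)$, we have

$$
\theta_i^t-\theta_i^0=-\eta\sum_{\tau<t}(1+\lambda)^{-(t-1-\tau)}g_i^\tau. \tag{3}
$$

**Output rule.** After task $k$, the server reports a uniformly random element $\hat\theta_k$ of the iterates $\theta_i^t$ with $i\le k$ and $0\le t<T$. Reservoir sampling implements this with one extra model at the server and no extra communication.

## 4 Theoretical Analysis

We state the assumptions, then the upper bound, the lower bounds, and the extension to replay. Lemmas are in Appendix B and the remaining proofs are in Appendix C.

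### 4.1 Assumptions

**Assumption 1 (Smoothness).** Every $\nabla f_{i,m}$ is $L$-Lipschitz.

**Assumption 2 (Stochastic gradients).** Each query uses a fresh sample and returns an unbiased gradient estimate with variance at most $\sigma_L^2$.

**Assumption 3 (Client heterogeneity).** $\|\nabla f_{i,m}(\theta)-\nabla f_i(\theta)\|\le\sigma_G$ for all $i,m,\theta$.

**Assumption 4 (Task drift).** $\|\nabla f_i(\theta)-\nabla f_j(\theta)\|\le\sigma_T$ for all $i,j,\theta$.

These are the conditions of Xu and Li without their gradient bound. Throughout, $\Delta>0$ is an upper bound on $F_K(0)-\inf F_K$, and

$$
\rho_k=\Big(1-\frac1k\Big)\sigma_T,\qquad s=\sigma_T+\sigma_G+\sigma_L,\qquad
V=\frac{\sigma_L^2}{NE}+\frac{M-N}{N(M-1)}\sigma_G^2 .
$$

The second term of $V$ is zero when $N=M$. The lower bounds take $\sigma_T>0$.

### 4.2 Task-Uniform Convergence

**Theorem 1 (Task-uniform convergence).** *Let Assumptions 1–4 hold. For $1\le i_0\le k\le K$, put $\Delta_{i_0,k}=\mathbb EF_k(\theta_{i_0-1})-\inf F_k$.*

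*(a) Weak anchor. Suppose $L\eta\le1$ and $\kappa:=\gamma_LEL+\lambda T\le1/8$. With $n=(k-i_0+1)T$,*

$$
\frac1n\sum_{i=i_0}^k\sum_{t=0}^{T-1}\mathbb E\|\nabla F_k(\theta_i^t)\|^2
\le\rho_k^2+\frac{4\Delta_{i_0,k}}{\eta n}+4L\eta V+24\kappa s(\rho_k+2\kappa s).
$$

*(b) Arbitrary anchor. Let $\lambda\ge0$ and $\bar\eta=\eta\sum_{t=0}^{T-1}(1+\lambda)^{-t}$. If $\bar\kappa:=\gamma_LEL+L\bar\eta\le1/8$, then*

$$
\frac1k\sum_{i=1}^k\mathbb E\|\nabla F_k(\theta_{i-1})\|^2
\le\rho_k^2+\frac{4\Delta_{1,k}}{\bar\eta k}+4L\bar\eta V+24\bar\kappa s(\rho_k+2\bar\kappa s).
$$

**Corollary 1.** *Choose $\gamma_L$ and $\lambda$ so that $\kappa\le1/(8KT)$. Choose $\gamma_G$ so that $\eta=\min\{1/L,\sqrt{\Delta/(LVKT)}\}$. Then*

$$
\mathbb E\|\nabla f_{1:K}(\hat\theta_K)\|^2\le(K-1)^2\sigma_T^2+K^2\left[8\sqrt{\frac{L\Delta V}{KT}}+\frac{4(L\Delta+s^2)}{KT}\right].
$$

**Implications.** The residual contains neither $B$ nor $G$, and it is zero for identical tasks. All $KT$ rounds contribute to the rate. Taking $i_0=k=K$ in part (a) controls the iterates of the last task, which are the ones Xu and Li study. Part (b) covers a fixed anchor weight. There, taking $L\bar\eta$ and $\gamma_LEL$ of order $K^{-1/2}$ gives $\rho_K^2+O((L\Delta+s^2)/\sqrt K)$.

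### 4.3 Optimality of the Floor and the Rate

A point is *touched* if the learner queries it or outputs it.

**Theorem 2 (Exact drift floor).** *Let $r\in\{2,\dots,K\}$ satisfy $L\Delta\ge222\,r\sigma_T^2$. Let $Q\ge1$ and $\epsilon\in(0,1)$. There is a distribution over instances in dimension $O(r^2\epsilon^{-2}\log(2rQ/\epsilon))$ with the following properties.*

1. *Each instance satisfies Assumptions 1–4 and has gap at most $\Delta$. Its clients are identical, and its gradients are exact with norm at most $5\sqrt r\,\sigma_T$.*
2. *For every replay-free learner touching at most $Q$ points, with probability at least $1-\epsilon$, all touched points satisfy*
$$\|\nabla F_K(\theta)\|^2\ge(1-1/r)^2\rho_K^2-\epsilon\sigma_T^2.$$
3. *If $r=K$, then on the same event all touched points satisfy*
$$\|\nabla F_k(\theta)\|^2\ge\rho_k^2-\epsilon\sigma_T^2\qquad\text{for every }k\le K.$$

**Implications.** When $L\Delta\ge222K\sigma_T^2$, the residual in Corollary 1 is exact. When $L\Delta\ge444\sigma_T^2$, it is sharp up to a factor $1-O(\sigma_T^2/(L\Delta))$, uniformly in $K$. For still smaller gaps, the floor for $F_K$ has order $L\Delta$. To see this, apply the theorem with squared drift $L\Delta/444$, and note that $\|\nabla F_K(0)\|^2\le2L\Delta$.

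The hard instances have bounded gradients, so they lie in the class considered by Xu and Li. No replay-free first-order algorithm has a dimension-free guarantee on that class that tends to zero with $T$.

Let $\mathcal M_T$ be the infimum over replay-free learners of the supremum of $\mathbb E\|\nabla F_K(\hat\theta)\|^2$. The supremum is over all dimensions and all instances that satisfy Assumptions 1–4 and have gap at most $\Delta$.

**Theorem 3 (Minimax rate).** *There is a universal $c>0$ such that the following holds. Suppose $\sigma_L>0$ and $L\Delta\ge444K\sigma_T^2$. For all $M,N,E,\sigma_G$, and all $T$ above a threshold depending only on the problem parameters,*

$$
c\sqrt{\frac{L\Delta\sigma_L^2}{NEKT}}\ \le\ \mathcal M_T-\rho_K^2\ \le\ 25\sqrt{\frac{L\Delta\sigma_L^2}{NEKT}} .
$$

**Implications.** Drift and noise contribute additively. By Corollary 1, SPECIAL attains this rate whenever $V=O(\sigma_L^2/(NE))$, for instance under full participation. In general it is attained by pooling several rounds per server step (Appendix C.3).

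One can also keep the warm-start quantity $G$ as a parameter, as $\Psi$ does.

**Corollary 2 (Optimal residual from a warm start).** *Let $0\le G\le(K-1)\sigma_T$ and $L\Delta\ge1776\sigma_T^2$. Consider learners that query only task $K$, on instances with $\|\nabla f_{1:K-1}(0)\|\le G$. As $T\to\infty$, the minimax value of $\mathbb E\|\nabla f_{1:K}(\hat\theta)\|^2$ tends to*

$$
\min\Big\{(K-1)\sigma_T,\ \sigma_T+\frac{K}{K-1}G\Big\}^2 .
$$

**Remark (Relation to prior analyses).** The descent inequality behind Theorem 1 is that of biased SGD (Ajalloeian and Stich, 2020). We carry it through local steps, sampling and the anchor while keeping the coefficient of the squared bias equal to one. Shyam and Bullins (2026) prove matching-order lower bounds for a biased oracle. Those bounds do not settle FDIL. Here the learner queries *every* summand of the objective, and the $K$ biases sum to zero at every point. Theorem 2 shows that sequential access makes this extra information useless in the worst case.

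### 4.4 General Drift and Replay Buffers

Replace Assumption 4 by $\|\nabla f_i-\nabla f_j\|\le\sigma_{ij}$ everywhere, where $(\sigma_{ij})$ is a known pseudometric of diameter $D>0$.

A learner with *buffer size $b$* may retain oracle access to $b$ past tasks. At the start of each task, it chooses them among the tasks that were accessible during the preceding one. The choice may be adaptive and random. For $0\le b\le K-1$, define the $(b+1)$-median cost

$$
C_b=\min_{S\subseteq[K],\ |S|=b+1}\ \sum_{i=1}^K\min_{j\in S}\sigma_{ij}.
$$

**Theorem 4 (Exact value of replay).** *Let $r=K$ if $b=0$, and $r=K\binom K{b+1}$ otherwise. If $L\Delta\ge222\,rD^2$, then the minimax value of $\mathbb E\|\nabla f_{1:K}(\hat\theta)\|^2$ with buffer size $b$ is at least $C_b^2$ for every $T$. For every $\Delta$, it is at most $C_b^2+O(T^{-1/2})$.*

**Implications.** Under uniform drift, $C_b=(K-1-b)\sigma_T$. Each stored task therefore lowers the attainable gradient norm by exactly $\sigma_T$. Under gradual drift $\sigma_{ij}=\sigma|i-j|$, the replay-free value is $C_0=\lfloor K^2/4\rfloor\sigma$, attained by training on a middle task.

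### 4.5 Intuitions and Proof Sketch

The upper bound treats $\nabla f_i$ as an estimate of $\nabla F_k$ with bias at most $\rho_k$. The lower bound uses a chain of hidden orthonormal directions $v_1,\dots,v_K$ and has two main ingredients.

1. **One blind task per link.** At the entrance of link $j$, task $j$ is flat in direction $v_j$, while every other task has slope $\sigma_T$ there. The learner gets stuck at this link during task $j$. Earlier tasks could have revealed $v_j$, but only in a region that the learner could not yet find.
2. **Disjoint links.** Ordinary chains allow many links to be active at once, which loses constants in the drift bound. We make the task-dependent parts have disjoint supports and gradient norm at most one. A separate term, shared by all tasks, keeps the joint gradient large between links and contributes no drift.

## 5 Conclusion and Limitations

The optimal residual of replay-free non-convex FDIL is $(K-1)^2\sigma_T^2$. We determined the optimal rate of approaching it and its exact dependence on a replay buffer. Since Corollary 1 allows $\lambda=0$, any benefit of the anchor must come from structure beyond these assumptions or appear in another criterion.

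The upper bounds concern a random iterate rather than the last one. The floors are worst-case values, and a favorable warm start can do better, as (1) and Corollary 2 show. The lower bounds are in the oracle model and do not cover other uses of raw data, such as fitting a generator. Theorem 3 requires large $T$ and concerns the class without a gradient bound. The gap threshold in Theorem 4 can be exponential in $b$. We report no experiments.

## References

- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023. arXiv:1912.02365.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- X. Cai and J. Diakonikolas. Last iterate convergence of incremental methods and applications in continual learning. arXiv:2403.06873, 2024.
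- Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- H. Eichner, T. Koren, H. B. McMahan, N. Srebro and K. Talwar. Semi-cyclic stochastic gradient descent. ICML, 2019.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
- S. K. Keshri et al. On the convergence of continual federated learning using incrementally aggregated gradients. arXiv:2411.07959, 2024.
- B. Mirzasoleiman, J. Bilmes and J. Leskovec. Coresets for data-efficient training of machine learning models. ICML, 2020.
- K. K. Patel, L. Wang, B. Woodworth, B. Bullins and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.
- A. Shyam and B. Bullins. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553, 2026.
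- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- L. Xu and J. Li. Server-proximal aggregation for federated domain-incremental learning under partial participation: Task-uniform convergence and backward transfer. ICML, 2026. arXiv:2601.22274.
- H. Yang, M. Fang and J. Liu. Achieving linear speedup with partial worker participation in non-IID federated learning. ICLR, 2021.

## Appendix A: Related Work

**Federated and continual learning.** The setting, the algorithm and the task-uniform criterion come from Xu and Li (2026), the closest earlier work. Yang et al. (2021) analyze FedAvg with two learning rates on a single task. Keshri et al. (2024) analyze a memory-based federated continual method. Cai and Diakonikolas (2024) treat convex tasks that recur cyclically. The random-iterate output follows Ghadimi and Lan (2013).

**Oracle lower bounds.** Splitting a chain among summands goes back to Arjevani and Shamir (2015) and Woodworth and Srebro (2016). Eichner et al. (2019) use it to show that convex block-cyclic problems have an error that more samples per block cannot remove. Patel et al. (2022) give non-convex distributed lower bounds up to constants. We take the random rotation and the soft projection from Carmon et al. (2020). Smooth gates depending on many coordinates appear in Arjevani et al. (2023), whose theorem also supplies our noise term. The new ingredient is Lemma 3, which realizes an arbitrary table of task slopes with no loss in the drift constant.

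**Buffer selection.** Weighting medoids by cluster size to approximate a full gradient is the idea of CRAIG (Mirzasoleiman et al., 2020), and it gives the upper bound in Theorem 4. Our contribution there is the matching lower bound.

## Appendix B: Lemmas

For random vectors $Z_0,\dots,Z_{n-1}$, write $\operatorname{rms}(Z)=(\frac1n\sum_t\mathbb E\|Z_t\|^2)^{1/2}$. This satisfies the triangle inequality. All iterates of our algorithms have finite second moments, by induction using Assumptions 1 and 2.

**Lemma 1 (Perturbed biased descent).** *Let $F$ be $L$-smooth and $0<\eta\le1/L$. Consider an adapted, square-integrable process*

$$x_{t+1}=x_t-\eta(p_t+\zeta_t+w_t),\qquad 0\le t<n.$$

*Let $\mathbb E_t$ condition on the history before step $t$. Suppose that $p_t$ is determined by that history, $\|p_t-\nabla F(x_t)\|\le\rho$, $\mathbb E_t\zeta_t=0$ and $\mathbb E\|\zeta_t\|^2\le V$. Put $X=\operatorname{rms}(\nabla F(x))$ and $\Delta_0=\mathbb EF(x_0)-\inf F$. If $\operatorname{rms}(w)\le2\kappa(X+s)$ for some $s\ge\rho$ and $0\le\kappa\le1/8$, then*

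$$X^2\le\rho^2+\frac{4\Delta_0}{\eta n}+4L\eta V+24\kappa s(\rho+2\kappa s).$$

*Proof.* Let $h_t=p_t+\mathbb E_tw_t$. Use smoothness, the identity $2\langle a,h\rangle=\|a\|^2+\|h\|^2-\|a-h\|^2$, and $L\eta\le1$. This gives

$$
\mathbb E_tF(x_{t+1})\le F(x_t)-\frac\eta2\|\nabla F(x_t)\|^2+\frac\eta2\|\nabla F(x_t)-h_t\|^2+\frac{L\eta^2}2\mathbb E_t\|\zeta_t+w_t-\mathbb E_tw_t\|^2 .
$$

Put $\beta=\operatorname{rms}(w)$. Taking expectations and telescoping,

$$
X^2\le\frac{2\Delta_0}{\eta n}+(\rho+\beta)^2+L\eta(\sqrt V+\beta)^2
\le\rho^2+\frac{2\Delta_0}{\eta n}+2L\eta V+2\rho\beta+3\beta^2 .
$$

Since $4\rho X\le X^2+4\rho^2$ and $\rho\le s$, we have $2\rho\beta\le\kappa X^2+8\kappa\rho s$. Also $3\beta^2\le24\kappa^2(X^2+s^2)\le3\kappa X^2+24\kappa^2s^2$. Hence

$$
(1-4\kappa)X^2\le\rho^2+\frac{2\Delta_0}{\eta n}+2L\eta V+8\kappa\rho s+24\kappa^2s^2 .
$$

Divide by $1-4\kappa$. Use $(1-4\kappa)^{-1}\le1+8\kappa$ on the first term and $(1-4\kappa)^{-1}\le2$ on the others. ∎

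**Lemma 2 (Aggregated local steps).** *Let Assumptions 1–3 hold. Consider a block of consecutive rounds of task $i$ that starts at the global model $x$. Let $\|\cdot\|_{L^2}$ be the $L^2$ norm conditional on the history before the block. Suppose each round of the block starts at a model $x-\sum_\tau c_\tau g_i^\tau$. Here the sum runs over earlier rounds of the block, with deterministic weights $c_\tau\ge0$ of total at most $\bar c$. Assume $\kappa_0:=L(\bar c+\gamma_LE)\le1/2$, and put $A=\|\nabla f_i(x)\|+\sigma_G+\sigma_L$. Then in every round $t$ of the block,*

$$
\|g_i^t\|_{L^2}\le2A,\qquad g_i^t=\nabla f_i(x)+\zeta^t+\delta^t,\qquad\|\zeta^t\|_{L^2}^2\le V,\qquad\|\delta^t\|_{L^2}\le2\kappa_0A,
$$

*where $\zeta^t$ has mean zero given the history before round $t$.*

*Proof.* For the analysis, let all $M$ clients run their local steps, and draw $\mathcal S_i^t$ independently afterwards. Let $\nu$ be the maximum of $\|g_{i,m}^{t,e}\|_{L^2}$ over all rounds, clients and steps of the block. Jensen's inequality gives $\|g_i^t\|_{L^2}\le\nu$, so

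$$\|\theta_{i,m}^{t,e}-x\|_{L^2}\le(\bar c+\gamma_LE)\nu .$$

Assumptions 1–3 now give $\nu\le A+\kappa_0\nu$, and thus $\nu\le2A$.

Define $\delta^t$ as the average of $\nabla f_{i,m}(\theta_{i,m}^{t,e})-\nabla f_{i,m}(x)$ over $m\in\mathcal S_i^t$ and $e$. Then $\|\delta^t\|_{L^2}\le\kappa_0\nu$. What remains is

$$
\zeta^t=\Big[\frac1N\sum_{m\in\mathcal S_i^t}\nabla f_{i,m}(x)-\nabla f_i(x)\Big]+\frac1{NE}\sum_{m\in\mathcal S_i^t}\sum_e\big[g_{i,m}^{t,e}-\nabla f_{i,m}(\theta_{i,m}^{t,e})\big].
$$

The first part is the error of a sample mean without replacement. It is centered, with second moment at most $\frac{M-N}{N(M-1)}\sigma_G^2$. Given the history and $\mathcal S_i^t$, the second part averages $NE$ centered, pairwise orthogonal terms. It is therefore orthogonal to the first part and has second moment at most $\sigma_L^2/(NE)$. ∎

For the next two lemmas, fix $D>0$ and a table $a_{ij}\in[0,D]$, for $i\in[K]$ and $j\in[r]$. Put

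$$\alpha_k=\min_{j\in[r]}\frac1k\sum_{i\le k}a_{ij}.$$

**Lemma 3 (A chain with prescribed slopes).** *There are functions $\phi_1,\dots,\phi_K:\mathbb R^r\to\mathbb R$ with the following properties.*

1. *Each $\phi_i$ is $5D$-smooth and $\phi_i(0)=0$. Everywhere, $\phi_i\ge-37Dr$, $\|\nabla\phi_i\|\le3D\sqrt r$ and $\langle y,\nabla\phi_i(y)\rangle\ge-56Dr$.*
2. *Everywhere, $\|\nabla\phi_i-\nabla\phi_{i'}\|\le\max_j|a_{ij}-a_{i'j}|$.*
3. *If $a_{ij}=0$ and $|y_l|<1$ for all $l\ge j$, then $\phi_i(y)=\phi_i(y_1,\dots,y_{j-1},0,\dots,0)$.*
4. *If $|y_r|<1$, then $\|\frac1k\sum_{i\le k}\nabla\phi_i(y)\|\ge\alpha_k$ for every $k$.*

*Proof.* Define $\psi,\chi:\mathbb R\to\mathbb R$ by $\psi(0)=\chi(0)=0$ and the following continuous, piecewise linear derivatives.

- $\psi'$ is even. It interpolates the values $1,1,-1,-1,0$ at $0,2,4,5,7$, and vanishes beyond $7$.
- $\chi'$ interpolates the values $1,0,0,1,1,0$ at $-2,-1,1,2,18,19$. It equals $1$ below $-2$ and $0$ above $19$.

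Both derivatives are $1$-Lipschitz and at most $1$ in absolute value. The function $\psi$ vanishes outside $[-7,7]$ and satisfies $|\psi|\le5/2$. The function $\chi$ is nondecreasing, vanishes on $[-1,1]$, and satisfies $\chi\le17$. Set

$$
q_j(y)=\frac1{100}\sum_{l<j}(18-y_l)_+^2,\qquad\Gamma_j=(1-q_j)_+^2,\qquad H_j(y)=\Gamma_j(y)\,\psi(y_j),
$$

$$
\phi_i(y)=-2D\sum_{j=1}^r\chi(y_j)-\sum_{j=1}^ra_{ij}H_j(y).
$$

*Bounds for one link.* We have $\|\nabla q_j\|^2=q_j/25$, and $\nabla q_j$ is $\frac1{50}$-Lipschitz. The gradient $\nabla\Gamma_j=-2(1-q_j)_+\nabla q_j$ is continuous and vanishes outside the convex set $\{q_j\le1\}$. It therefore has norm at most $2/5$ and Lipschitz constant at most $\frac2{25}+\frac2{50}=\frac3{25}$.

Since $\Gamma_j$ does not depend on $y_j$, on $\{q_j\le1\}$ we have

$$
\|\nabla H_j\|^2=\psi(y_j)^2\|\nabla\Gamma_j\|^2+\Gamma_j^2\psi'(y_j)^2\le q_j(1-q_j)^2+(1-q_j)^4\le1 .
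$$

Elsewhere $\nabla H_j=0$. By the product rule, $\nabla H_j$ has Lipschitz constant at most $\frac52\cdot\frac3{25}+2\cdot\frac25+1<3$.

*Disjointness.* The support of $H_j$ lies in the closed set

$$\mathcal C_j=\{y:\ |y_j|\le7,\ \ y_l\ge8\text{ for all }l<j\}.$$

These sets are pairwise disjoint, so near any point at most one $H_j$ is nonzero. Consequently, for any real numbers $c_j$,

$$
\Big\|\nabla\sum_jc_jH_j\Big\|\le\max_j|c_j|,\qquad\sum_jc_jH_j\ \text{ is }\ 3\max_j|c_j|\text{-smooth}. \tag{4}
$$

*Properties 1 and 2.* Eq. (4) gives property 2, the smoothness bound and the gradient bound. Clearly $\phi_i(0)=0$ and $\phi_i\ge-34Dr-\frac52D\ge-37Dr$. Next, $y_j\chi'(y_j)\le19$, and $\partial_lH_j(y)\ne0$ forces $|y_l|\le18$. Hence $\langle y,\nabla\phi_i(y)\rangle\ge-38Dr-18D\sqrt r\ge-56Dr$.

*Property 3.* For $l\ge j$ we have $\chi(y_l)=0$. For $l>j$ we have $H_l(y)=0$, because $y_j<8$. The coefficient of $H_j$ is zero. All remaining terms depend only on $y_1,\dots,y_{j-1}$.

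*Property 4.* Write $\bar\phi=\frac1k\sum_{i\le k}\phi_i$ and $\bar a_j=\frac1k\sum_{i\le k}a_{ij}$. If $\chi'(y_l)=1$ for some $l$, then (4) gives $|\partial_l\bar\phi(y)|\ge2D-D\ge\alpha_k$.

Otherwise every coordinate lies in $(-2,2)\cup(18,\infty)$. Let $j$ be the first index with $|y_j|<2$, which exists because $|y_r|<1$. Then $y\in\mathcal C_j$, $\Gamma_j(y)=1$ and $\psi'(y_j)=1$. Thus

$$\partial_j\bar\phi(y)=-2D\chi'(y_j)-\bar a_j\le-\alpha_k.\qquad∎$$

Call the period during which task $k$ is current *phase $k$*, and count the final output as touched in phase $K$. Say that a learner is *blocked by the table* if, whatever answers it receives, there are indices $j_1\le\dots\le j_K$ in $[r]$ such that:

- $j_k$ is determined by the seed and the answers received before phase $k$;
- in phase $k$ the learner queries only tasks $i$ with $a_{ij_k}=0$.

**Lemma 4 (Hiding the chain).** *For $Q\ge1$ and $\epsilon\in(0,1)$, there are random $L$-smooth functions $f_1,\dots,f_K$ in dimension $O(r^2\epsilon^{-2}\log(2rQ/\epsilon))$ such that*

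$$
\|\nabla f_i\|\le5D\sqrt r,\qquad f_i(0)-\inf f_i\le\frac{222\,rD^2}L,\qquad\|\nabla f_i-\nabla f_{i'}\|\le\max_j|a_{ij}-a_{i'j}|,
$$

*and $\|\nabla f_{1:k}(0)\|=\sum_{i\le k}a_{i1}$. Give a blocked learner exact values and gradients, and suppose it touches at most $Q$ points. With probability at least $1-\epsilon$, every touched point satisfies*

$$\|\nabla F_k(\theta)\|^2\ge\alpha_k^2-\epsilon D^2\qquad\text{for all }k.$$

*In particular, $\mathbb E\|\nabla F_K(\hat\theta)\|^2\ge\alpha_K^2-2\epsilon D^2$.*

*Proof.* Put $R=224r/\epsilon$ and $d=r+\lceil2R^2\log(2rQ/\epsilon)\rceil$. Let $U\in\mathbb R^{d\times r}$ have uniformly random orthonormal columns $v_1,\dots,v_r$. Define

$$
z(x)=\frac x{\sqrt{R^2+\|x\|^2}},\qquad y(x)=R\,U^\top z(x),\qquad\tilde f_i(x)=\phi_i(y(x))+2D\sqrt{R^2+\|x\|^2}.
$$

Finally, set $f_i(\theta)=\ell\tilde f_i(\theta/\ell)$ with $\ell=6D/L$. Since $\nabla f_i(\theta)=\nabla\tilde f_i(\theta/\ell)$, we work with $x=\theta/\ell$.

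*Regularity.* Let $\omega=R/\sqrt{R^2+\|x\|^2}=\sqrt{1-\|z\|^2}$. The Jacobian of $Rz$ is $J=\omega(I-zz^\top)$. Its eigenvalues lie in $[\omega^3,1]$, and $Jz=\omega^3z$. Both $z$ and $\omega$ are $\frac1R$-Lipschitz, so $J$ is $\frac3R$-Lipschitz. We have

$$\nabla\tilde f_i(x)=JU\nabla\phi_i(y)+2Dz.$$

By Lemma 3, this has norm at most $5D\sqrt r$ and Lipschitz constant at most $5D+(9D\sqrt r+2D)/R\le6D$. Thus $f_i$ is $L$-smooth. The drift bound follows from $\|JU\|\le1$. The radial term is smallest at $0$, so the gap of $f_i$ is at most $37Dr\ell=222rD^2/L$. Also $\nabla f_i(0)=-a_{i1}v_1$.

*Large gradients.* Suppose $|y_r(x)|<1$, and let $\bar\phi=\frac1k\sum_{i\le k}\phi_i$. By properties 1 and 4 of Lemma 3,

$$
\begin{aligned}
\|JU\nabla\bar\phi+2Dz\|^2
&=\|JU\nabla\bar\phi\|^2+4D^2\|z\|^2+\frac{4D\omega^3}R\langle y,\nabla\bar\phi\rangle\\
&\ge\omega^6\alpha_k^2+4D^2\|z\|^2-\frac{224D^2r}R\ \ge\ \alpha_k^2-\epsilon D^2 .
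\end{aligned}\tag{5}
$$

The last step uses $\omega^6\ge1-3\|z\|^2$ and $\alpha_k\le D$.

*Hidden directions.* Fix the seed, which includes the client sampling. Consider a simulated run in which each query of phase $k$ is answered after replacing the columns $v_{j_k},\dots,v_r$ of $U$ by zero.

Fix $l\in[r]$. The phases with $j_k\le l$ form an initial segment of this run. That segment, including where it ends, is a function of $v_1,\dots,v_{l-1}$ alone. Given these vectors, $v_l$ is uniform on the unit sphere of a subspace of dimension $d-l+1$. Since $\|z\|\le1$, the standard spherical cap bound gives, for each point $x$ touched in the segment,

$$
\Pr\big(|y_l(x)|\ge1\mid v_1,\dots,v_{l-1}\big)\le2e^{-(d-r)/(2R^2)}\le\frac\epsilon{rQ}.
$$

Take a union bound over the points and over $l$. With probability at least $1-\epsilon$, every point touched in any phase $k$ of the simulated run has $|y_l|<1$ for all $l\ge j_k$.

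On this event, property 3 of Lemma 3 shows that the simulated and true functions agree on a neighborhood of every query. By induction on the queries, the two runs coincide. Since $j_k\le r$, every touched point has $|y_r|<1$, and (5) applies. ∎

## Appendix C: Complete Proofs

### C.1 Proof of Theorem 1 and Corollary 1

For $i\le k$, Assumption 4 gives

$$\|\nabla f_i-\nabla F_k\|\le\frac1k\sum_{j\le k,\ j\ne i}\|\nabla f_i-\nabla f_j\|\le\rho_k .$$

Hence the quantity $A$ in Lemma 2 is at most $\|\nabla F_k(x)\|+s$.

**Part (a).** Concatenate the $n$ rounds of tasks $i_0,\dots,k$, and let $X^2$ be the left side of the claim. Rewrite (2) as

$$
\theta_i^{t+1}=\theta_i^t-\eta(g_i^t+u_i^t),\qquad u_i^t=\frac{\lambda}{(1+\lambda)\eta}(\theta_i^t-\theta_i^0).
$$

Apply Lemma 2 to each single round, with $\bar c=0$. This gives $g_i^t=\nabla f_i(\theta_i^t)+\zeta_i^t+\delta_i^t$, with

$$\operatorname{rms}(g)\le2(X+s),\qquad\operatorname{rms}(\delta)\le2\gamma_LEL(X+s).$$

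By (3) and Cauchy–Schwarz, $\|u_i^t\|^2\le\lambda^2T\sum_{\tau<T}\|g_i^\tau\|^2$. Thus $\operatorname{rms}(u)\le\lambda T\operatorname{rms}(g)$, and $w=\delta+u$ satisfies $\operatorname{rms}(w)\le2\kappa(X+s)$. Lemma 1, with $F=F_k$ and $p=\nabla f_i(\theta_i^t)$, proves (a).

**Part (b).** By (3), $\theta_i=\theta_{i-1}-\bar\eta\sum_t\pi_tg_i^t$ for a deterministic probability vector $\pi$. Apply Lemma 2 to the whole of task $i$, with $x=\theta_{i-1}$ and $\bar c=\bar\eta$. We obtain

$$
\theta_i=\theta_{i-1}-\bar\eta\Big(\nabla f_i(\theta_{i-1})+\sum_t\pi_t\zeta^t+\sum_t\pi_t\delta^t\Big).
$$

Given the history before task $i$, the first sum is centered with second moment at most $V$. The second has $L^2$ norm at most $2\bar\kappa(\|\nabla F_k(\theta_{i-1})\|+s)$. Lemma 1, with one step per task, proves (b).

**Corollary 1.** Take $i_0=1$ and $k=K$ in (a). The choice of $\eta$ gives

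$$\frac{4\Delta}{\eta KT}+4L\eta V\le8\sqrt{\frac{L\Delta V}{KT}}+\frac{4L\Delta}{KT}.$$

The last term in (a) is at most $30\kappa s^2\le4s^2/(KT)$. Multiply by $K^2$. ∎

### C.2 Proof of Theorem 2

Split $[K]$ into $r$ consecutive nonempty blocks $S_1,\dots,S_r$, each of size at most $\lceil K/r\rceil$. Set $D=\sigma_T$ and $a_{ij}=\sigma_T\mathbf 1[i\notin S_j]$. Every replay-free learner is blocked, with $j_k$ the index of the block containing $k$.

Give every client the functions of Lemma 4. This proves item 1. Item 2 follows from

$$
\alpha_K\ge\frac{K-\lceil K/r\rceil}K\,\sigma_T\ge\Big(1-\frac1r\Big)\rho_K .
$$

If $r=K$, the blocks are singletons and $\alpha_k=\rho_k$ for every $k$. This proves item 3. ∎

### C.3 Proof of Theorem 3

**Lower bound.** We use the bounded-variance part of Arjevani et al. (2023, Theorem 3):

> There are universal $c_0,c_1>0$ such that the following holds for all $L,\Delta',\sigma>0$ and $0<\xi\le c_1\sqrt{L\Delta'}$. There is a distribution over $L$-smooth functions $\Phi$ with $\Phi(0)-\inf\Phi\le\Delta'$, and an oracle returning exact values and unbiased gradients of variance at most $\sigma^2$, on which every randomized algorithm needs at least $c_0L\Delta'\sigma^2/\xi^4$ queries to reach $\mathbb E\|\nabla\Phi(x)\|\le\xi$.

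Let $Q=NEKT+1$, counting the output as a query. Take $\Delta'=\Delta/2$, $\sigma=\sigma_L$ and $\xi^4=c_0L\Delta\sigma_L^2/(4Q)$. For large $T$ the condition on $\xi$ holds, and the required number of queries is at least $2Q$.

Independently of $\Phi$, draw $f_1,\dots,f_K$ from Theorem 2 with $r=K$ and gap $\Delta/2$. On task $i$, give every client the loss

$$(\theta,x)\mapsto f_i(\theta)+\Phi(x),$$

with oracle noise only in the $x$ coordinates. This instance satisfies Assumptions 1–4 and has gap at most $\Delta$.

A learner for this instance yields a learner for either component, by simulating the other component from its seed. Lemma 4 and the cited theorem therefore give

$$
\mathbb E\big[\|\nabla F_K(\hat\theta)\|^2+\|\nabla\Phi(\hat x)\|^2\big]\ge\rho_K^2-2\epsilon\sigma_T^2+\xi^2 .
$$

The left side is the expected squared gradient of the new average objective. Let $\epsilon\to0$ and use $Q\le2NEKT$. This proves the lower bound with $c=\sqrt{c_0/8}$.

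**Upper bound.** Put $v=\sigma_L^2/(NE)$ and $W=\lceil\sqrt{vKT/(L\Delta)}\rceil$. Divide each task into $\lfloor T/W\rfloor$ windows of $W$ rounds, discarding leftover rounds. During a window, hold the model $\theta$ fixed, and let each sampled client evaluate $E$ stochastic gradients at $\theta$.

Let $n_m$ count the participations of client $m$ in the window, and let $\mathcal U=\{m:n_m\ge1\}$. For $m\in\mathcal U$, let $\bar g_m$ be the average of its $En_m$ answers. At the end of the window, update

$$\theta\leftarrow\theta-\frac gL,\qquad g=\frac1{|\mathcal U|}\sum_{m\in\mathcal U}\bar g_m .$$

By symmetry of the sampling, $g$ is unbiased for $\nabla f_i(\theta)$. Conditional on the sampling, its mean squared error is always at most $\sigma_G^2+\sigma_L^2$. When $\mathcal U=[M]$, it is at most

$$\frac1{M^2}\sum_m\frac{\sigma_L^2}{En_m}\le\frac1{M^2}\sum_m\frac{2\sigma_L^2}{E(n_m+1)} .$$

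Since $n_m\sim\mathrm{Bin}(W,N/M)$, we have $\mathbb E[1/(n_m+1)]\le M/(NW)$ and $\Pr(\mathcal U\ne[M])\le Me^{-WN/M}$. So the variance of $g$ is at most

$$V_W=\frac{2v}W+M(\sigma_G^2+\sigma_L^2)e^{-WN/M}.$$

For large $T$ we have $W\le T$ and $W\le2\sqrt{vKT/(L\Delta)}$. There are then at least $KT/(2W)$ updates. Output the model of a uniformly random window. Lemma 1, with $\kappa=0$ and $\eta=1/L$, gives

$$
\mathbb E\|\nabla F_K(\hat\theta)\|^2\le\rho_K^2+\frac{8L\Delta W}{KT}+4V_W
\le\rho_K^2+24\sqrt{\frac{L\Delta v}{KT}}+4M(\sigma_G^2+\sigma_L^2)e^{-WN/M}.
$$

The last term decays exponentially in $\sqrt T$, so it is eventually below $\sqrt{L\Delta v/(KT)}$. ∎

### C.4 Proof of Corollary 2

**Upper bound.** We have

$$\nabla f_{1:K}=\frac K{K-1}\nabla f_{1:K-1}+(\nabla f_K-\nabla F_{K-1}).$$

Thus the starting point has gradient norm at most $\frac K{K-1}G+\sigma_T$. Alternatively, run SPECIAL on task $K$ from $0$. The bound of Theorem 1(a) with $i_0=k=K$, $\eta=1/(L\sqrt T)$ and $\kappa\to0$ gives the limit $(K-1)^2\sigma_T^2$. Use the better of these two learners.

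**Lower bound.** Apply Lemma 4 with $r=2$, $D=2\sigma_T$ and

$$a_{i1}=\frac G{K-1}+\sigma_T\mathbf 1[i=K],\qquad a_{i2}=\sigma_T\mathbf 1[i<K].$$

The drift is at most $\sigma_T$, the gap is at most $1776\sigma_T^2/L$, and $\|\nabla f_{1:K-1}(0)\|=G$. A learner that queries only task $K$ is blocked with $j_k=2$ for all $k$. The column sums are $\frac K{K-1}G+\sigma_T$ and $(K-1)\sigma_T$, so $K\alpha_K$ is their minimum. Let $\epsilon\to0$. ∎

### C.5 Proof of Theorem 4

**Lower bound.** If $b=0$, let $S_j=\{j\}$ for $j\in[K]$. Otherwise, let $S_1,\dots,S_r$ consist of $K$ consecutive copies of a list of all $(b+1)$-subsets of $[K]$. Set

$$a_{ij}=\min_{l\in S_j}\sigma_{il}\in[0,D].$$

The triangle inequality gives $|a_{ij}-a_{i'j}|\le\sigma_{ii'}$, and by definition $K\alpha_K=C_b$.

If $b=0$, take $j_k=k$. Otherwise, take $j_k$ to be the first index in the $k$-th copy whose set contains all tasks accessible in phase $k$. In both cases the learner is blocked. Apply Lemma 4 with $Q=NEKT+1$ and let $\epsilon\to0$.

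**Upper bound.** Let $S$ attain $C_b$. Assign each task to a nearest member of $S$, and let $\pi_j$ be the fraction of tasks assigned to $j\in S$. Then, everywhere,

$$\Big\|\sum_{j\in S}\pi_j\nabla f_j-\nabla F_K\Big\|\le\frac{C_b}K .$$

Keep the members of $S$ in the buffer until the last of them arrives. During that phase, run $T$ steps of SGD from $0$ with step size $1/(L\sqrt T)$. Each step uses one stochastic gradient from a uniformly chosen participating client on a task $j\sim\pi$. This estimate is unbiased for $\sum_j\pi_j\nabla f_j$ and has variance at most $\sigma_L^2+\sigma_G^2+D^2$. For a uniformly random iterate, Lemma 1 with $\kappa=0$ gives

$$
\mathbb E\|\nabla f_{1:K}(\hat\theta)\|^2\le C_b^2+\frac{4K^2\,(L\Delta+\sigma_L^2+\sigma_G^2+D^2)}{\sqrt T}.\qquad∎
$$
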